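# A SHORT PROOF OF FREE EXPLORATION IN MULTI-OBJECTIVE LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Mostly Exploration-Free Algorithms for Multi-Objective Linear Bandits* bounds the Pareto regret of a round-robin greedy algorithm, with leading term $\widetilde{\mathcal O}(\sigma\sqrt{dT}/\lambda_0)$. This paper gives a short, self-contained proof built from one confidence event, one difference of squares and one triangle inequality. It recovers the original constants and improves the leading term to $22\sigma\sqrt{T\log(T+1)}$. The original proof needs a lower bound on the initial Gram matrix that its theorem does not state. A weaker form of that condition is assumed here, and a separate counterexample shows that the theorem is false if the condition is omitted.

## 1 INTRODUCTION

In a multi-objective linear bandit, every pull returns a reward for every objective. Exploiting one objective therefore supplies data about the others. The source paper (Anonymous) turns this observation into a regret bound for `MORR-Greedy`, which serves the objectives greedily in turn.

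That proof estimates the parameters twice. Two concentration inequalities first give coarse accuracy. An extremal argument read from a figure then locates the greedy arms, and further lemmas establish growth of the Gram matrix. A second round of concentration converts this growth into a rate. This suggests a question:

*Can one estimate control both where the greedy arm lies and how much it loses?*

It can. The loss of the greedy arm is a difference of two squares, and factoring it gives both conclusions.

### 1.1 Contributions

- **A shorter proof.** Appendix A contains the whole argument, including concentration. It uses no lemma of the source paper and quotes no result about bandits or least squares.
- **A stronger bound.** The leading term has no dependence on the dimension $d$ or the diversity index $\lambda_0$. Regularity is used only at the true parameters, not on neighborhoods of them.
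- **A correction to the statement.** The printed theorem can fail for extremely small noise, so it cannot be proved verbatim. Theorem 1 covers every case that the original proof covers. The counterexample, in Appendix B, plays no part in the proof.

### 1.2 Related Work

Pareto regret was introduced by Drugan & Nowé (2013). For a single objective, Kannan et al. (2018) and Bastani et al. (2021) analyze greedy play through Gram matrix growth caused by diverse contexts. The source paper obtains this growth from diverse objectives instead, and that idea is retained here. The closest later work I know is Ann & Oh (2026), which also treats randomized objectives. Its main text keeps the same neighborhood condition and the eigenvalue-growth strategy. I have not examined its appendices, so Table 1 compares only with the source paper.

Table 1: Comparison of the two proofs.

| | Source paper | This paper |
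|---|---|---|
| Concentration | Two quoted inequalities, three events per objective | One inequality, proved, one event per objective |
| Location and loss of the greedy arm | Extremal geometry, then a separate loss bound | One difference of squares |
| Estimation rate | Lemmas A.2, 1 and A.3 | One triangle inequality |
| Order of leading term | $\sigma\lambda_0^{-1}\sqrt{dT\log(dT)}$ | $\sigma\sqrt{T\log T}$ |

The tools have clear precedents. Lemma 1 is the standard method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011), in the unregularized form of Li et al. (2017). On a sphere, regret is proportional to a squared distance, a fact used by Rusmevichientong & Tsitsiklis (2010) and Güçlü et al. (2026). Lemma 2 adapts this to arbitrary finite subsets of the ball. The counterexample follows Lai & Wei (1982) in feeding past noise into the regressors. Chen et al. (2026) prove a related obstruction to scale-free self-normalized bounds.

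## 2 PROBLEM SETTINGS

### 2.1 Notations

Write $[n]=\{1,\dots,n\}$. The norm $\|x\|$ is Euclidean, and $\|x\|_A^2=x^\top Ax$.

### 2.2 Multi-Objective Linear Bandits

There are fixed arms $x_1,\dots,x_K\in\mathbb R^d$ and unknown parameters $\theta_1^*,\dots,\theta_M^*$. In round $t\in[T]$, the learner plays $x(t)=x_{a(t)}$ and observes $y_m(t)=x(t)^\top\theta_m^*+\eta_m(t)$ for all $m\in[M]$. Given the past and $x(t)$, each $\eta_m(t)$ is centered and $\sigma^2$-sub-Gaussian. Put $V_t=\sum_{s\le t}x(s)x(s)^\top$.

#### 2.2.1 Pareto regret metric

A vector dominates another if the two differ and the first is at least as large in every coordinate. The gap $\Delta_i$ is the infimum of those $\epsilon\ge0$ for which $(x_i^\top\theta_m^*+\epsilon)_{m\in[M]}$ is dominated by no arm's mean vector. The Pareto regret is $\mathcal{PR}(T)=\sum_{t\le T}\mathbb E\,\Delta_{a(t)}$.

A vector that is strictly best in one coordinate is undominated. Hence $\Delta_i\le\max_j(x_j-x_i)^\top\theta_m^*$ for every $m$.

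## 3 THE ALGORITHM

**Algorithm 1** (`MORR-Greedy`, from the source paper). Fix a threshold $\lambda$ and initial vectors $\beta_1,\dots,\beta_M$. Round $t$ targets the objective $m=m(t)\in[M]$ congruent to $t$ modulo $M$.

- If $\lambda_{\min}(V_{t-1})\le\lambda$, play an arm maximizing $x_i^\top\beta_m$.
- Otherwise, play an arm maximizing $x_i^\top\hat\theta_m(t)$, where $\hat\theta_m(t)=V_{t-1}^{-1}\sum_{s<t}x(s)y_m(s)$.

Let $T_0$ count the rounds of the first kind. If tie-breaking makes it random, read $\mathbb E\,T_0$ in the regret bounds.

## 4 ANALYSIS

The three assumptions are those of the source paper.

**Assumption 1** (Boundedness). *$\|x_i\|\le1$ and $\|\theta_m^*\|=1$ for all $i,m$.*

**Assumption 2** (Objective diversity). *$\lambda_0:=\lambda_{\min}\big(\frac1M\sum_m\theta_m^*\theta_m^{*\top}\big)>0$.*

**Assumption 3** ($\gamma$-regularity). *There are $\gamma_0\in(1-\lambda_0^2/18,\,1]$ and $\alpha_0>0$ such that every $\beta$ within distance $\alpha_0$ of some $\theta_m^*$ has an arm with $x_i^\top\beta/\|\beta\|\ge\gamma_0$.*

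As in the source paper, $\alpha_0$ is decreased if necessary to be at most
$$\psi=\gamma_0\sqrt{\lambda_0^2/9-\lambda_0^4/324}-(1-\lambda_0^2/18)\sqrt{1-\gamma_0^2}.$$
In particular, $\alpha_0\le\lambda_0/3$. Taking a trace gives $\lambda_0\le1/d$. The prescribed threshold is
$$\lambda_\star=\min\Big\{\frac{\sigma}{\alpha_0}\sqrt{2dT\log(dT^2)},\ \frac{b^2}{\alpha_0^2}\Big\},\qquad b^2:=4\sigma^2\Big(\frac d2\log\Big(1+\frac{2T}d\Big)+\log T\Big).\tag{1}$$
The condition missing from the printed statement, discussed in Section 4.2, is
$$V_{T_0}\succeq\tfrac12I\quad\text{whenever }T_0<T.\tag{2}$$

### 4.1 The Regret Bound of MORR-Greedy

**Lemma 1** (Confidence event). *Under Assumption 1 and (2), with probability at least $1-M/T$,*
$$\|\hat\theta_m(t)-\theta_m^*\|_{V_{t-1}}\le b\qquad\text{for all }m\in[M],\ T_0<t\le T.$$

**Lemma 2** (Greedy choice in the unit ball). *Let $\|\theta\|=1$. Among arms in the unit ball, let $z$ maximize the inner product with $\theta$, and let $x$ maximize it with $\theta+v$. Put $q=\sqrt{2-2z^\top\theta}$. Then*
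$$\|x-\theta\|\le q+2\|v\|,\qquad (z-x)^\top\theta\le2(q+\|v\|)\|v\|.$$

The lemmas are proved in Appendices A.1 and A.2.

**Theorem 1** (Pareto regret of `MORR-Greedy`). *Suppose Assumptions 1–3 hold, Algorithm 1 is run with $\lambda\ge\lambda_\star$, and (2) holds. Then*
$$\mathcal{PR}(T)\le22\sigma\sqrt{T\log(T+1)}\;\mathbf 1_{d\ge2}+2T_0+4M.\tag{3}$$
*In particular,*
$$\mathcal{PR}(T)\le\frac{8\sigma}{C_0}\sqrt{2dT\log(dT)}+4T_0+10M,\tag{4}$$
*where $C_0=\lambda_0-2\sqrt{2+2\alpha_0\sqrt{1-\gamma_0^2}-2\gamma_0\sqrt{1-\alpha_0^2}}$.*

The theorem is proved in Appendix A.3.

**Discussion of Theorem 1.** Inequality (4), with $\lambda=\lambda_\star$, is the source paper's conclusion. The improvement in (3) arises because the greedy arm and the best arm both lie within $\lambda_0$ of the target parameter. An estimation error $v$ thus costs only $\mathcal O(\lambda_0\|v\|)$, where the original proof charges $2\|v\|$. This slack is what allows crude constants to replace exact geometry. The initial cost $T_0$ is unchanged and still depends on $d$ and $\alpha_0$.

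### 4.2 The Condition on the Initial Gram Matrix

Condition (2) excludes no case covered by the original proof. Take $T\ge2$, and call the two entries of the minimum in (1) $\lambda'$ and $\lambda''$.

- If $\lambda'\le\lambda''$, then (2) is automatic. Indeed $b^2\le12\sigma^2d\log T$, so $\lambda_\star\ge\lambda'^2/\lambda''\ge T/3$.
- Otherwise, the source paper's Lemma A.4 applies its Lemma H.2 from time $T_0$ onward. This requires $V_{T_0}\succeq I$, which is stronger than (2) and is not checked there.

Condition (2) is also automatic when $\sigma\ge1/(6d)$, since then $\sigma/\alpha_0\ge1/2$ and $\lambda_\star\ge1/2$. For every $\sigma>0$, it can be enforced by choosing $\lambda=\max\{\lambda_\star,1/2\}$. It cannot simply be deleted.

**Proposition 1** (Failure without the condition). *For arbitrarily large $T$, there are an instance satisfying Assumptions 1–3 and initial vectors with the following property. Algorithm 1 with $\lambda=\lambda_\star$ has $\mathcal{PR}(T)\ge T/200$ under every tie-breaking rule, while the right side of (4) is $\mathcal O(\sqrt T)$ with an absolute constant.*

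The proposition is proved in Appendix B. Its noise depends on the history and is shared between objectives, as the model permits.

## 5 CONCLUSION

One confidence event suffices for the analysis of `MORR-Greedy`. It keeps every greedy arm near its target, and objective diversity then forces the same confidence ellipsoid to shrink. Keeping track of that nearness when bounding the loss removes $d$ and $\lambda_0$ from the leading term.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

H. Ann and M. Oh. Blessings of multiple good arms in multi-objective linear bandits. arXiv:2602.12901, 2026.

Anonymous. Mostly exploration-free algorithms for multi-objective linear bandits. Manuscript under double-blind review.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67(3), 2021.

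F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32(3), 2004.

M. M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: a study. *IJCNN*, 2013.

A. Güçlü, S. Bose, and J. R. Birge. A unified optimism-agnostic framework for linear bandits over spherical action sets. arXiv:2609.32149, 2026.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1), 1982.

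L. Li, Y. Lu, and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. *ICML*, 2017.

P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 35(2), 2010.

## APPENDIX

## A ANALYSIS OF MORR-GREEDY

### A.1 Proof of Lemma 1

Fix $m$ and put $S_t=\sum_{s\le t}x(s)\eta_m(s)$. By sub-Gaussianity, $\exp(u^\top S_t/\sigma-\|u\|_{V_t}^2/2)$ is a supermartingale for each $u\in\mathbb R^d$. Averaging over $u\sim\mathcal N(0,2I)$ and completing the square gives the supermartingale
$$Z_t=\det(I+2V_t)^{-1/2}\exp\Big(\|S_t\|^2_{(V_t+I/2)^{-1}}\big/(2\sigma^2)\Big).$$
By Ville's inequality, a nonnegative supermartingale started at $1$ reaches $T$ with probability at most $1/T$. Outside that event, for $T_0\le t<T$,
$$\|\hat\theta_m(t+1)-\theta_m^*\|_{V_t}^2=\|S_t\|^2_{V_t^{-1}}\le2\|S_t\|^2_{(V_t+I/2)^{-1}}\le b^2.$$
The first inequality uses $V_t+I/2\preceq2V_t$, which follows from (2). The second uses $Z_t<T$ and the AM–GM bound $\det(I+2V_t)\le(1+2T/d)^d$. A union bound over $m$ finishes the proof. ∎

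### A.2 Proof of Lemma 2

Put $p=\sqrt{2-2x^\top\theta}$. Since the arms lie in the unit ball, $\|x-\theta\|\le p$ and $\|z-\theta\|\le q$. By the choice of $x$,
$$\tfrac12(p-q)(p+q)=(z-x)^\top\theta\le(x-z)^\top v\le(p+q)\|v\|.$$
Thus $p\le q+2\|v\|$ (trivially so if $p+q=0$), which gives the first claim. Substituting this into the right side gives the second. ∎

### A.3 Proof of Theorem 1

Each round costs at most $2$. The first $T_0+M$ rounds and the failure event of Lemma 1 therefore contribute at most $2T_0+4M$. It remains to bound the later rounds on the event of Lemma 1. We may assume $T_0<T$, so $T\ge2$. For $t>T_0$, write
$$v_t=\hat\theta_{m(t)}(t)-\theta^*_{m(t)}.$$

We have $\lambda_\star\le\lambda_{\min}(V_{T_0})\le T/d$, and hence $\lambda_\star\ge d\lambda_\star^2/T$. Using this when the first entry attains the minimum in (1), we get
$$\alpha_0^2\lambda\ge\min\{2\sigma^2d^2\log(dT^2),\ b^2\}.\tag{5}$$

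If $d=1$, then $b^2\le12\sigma^2\log T$, so (5) gives $|v_t|^2\le b^2/\lambda\le3\alpha_0^2<1$. Every estimate used has the correct sign, and the later rounds cost nothing.

Now let $d\ge2$. Then $b^2\le4\sigma^2d\log(T+1)$, so the minimum in (5) is $b^2$, and $\|v_t\|\le b/\sqrt\lambda\le\lambda_0/3$. Assumption 3 at $\beta=\theta^*_{m(t)}$ gives $q\le\lambda_0/3$ in Lemma 2. Hence, for all $t>T_0$,
$$\|x(t)-\theta^*_{m(t)}\|\le\lambda_0,\qquad\Delta_{a(t)}\le\tfrac43\lambda_0\|v_t\|.\tag{6}$$

Fix $t>T_0+M$ and let $n=M\lfloor(t-1-T_0)/M\rfloor\ge t-T_0-M$. Rounds $T_0+1,\dots,T_0+n$ precede $t$ and target all objectives equally often. Assumption 2, the triangle inequality in $\mathbb R^n$ and (6) give
$$\sqrt{n\lambda_0}\,\|v_t\|\le\Big(\sum_{s=T_0+1}^{T_0+n}\big(v_t^\top\theta^*_{m(s)}\big)^2\Big)^{1/2}\le\|v_t\|_{V_{t-1}}+\lambda_0\sqrt n\,\|v_t\|\le b+\tfrac34\sqrt{n\lambda_0}\,\|v_t\|,$$
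where the last step uses $\lambda_0\le1/2$. So $\|v_t\|\le4b/\sqrt{n\lambda_0}$. Since $\lambda_0b^2\le b^2/d\le4\sigma^2\log(T+1)$, (6) yields
$$\Delta_{a(t)}\le\frac{16}3\sqrt{\frac{\lambda_0b^2}{n}}\le11\sigma\sqrt{\frac{\log(T+1)}{t-T_0-M}}.$$
Summing with $\sum_{j\le T}j^{-1/2}\le2\sqrt T$ proves (3).

For (4), note that $0<C_0\le\lambda_0\le1/d$. (To see positivity, write $\alpha_0=\sin a$, $\gamma_0=\cos g$ and $1-\lambda_0^2/18=\cos\phi$, with angles in $[0,\pi/2]$. Then $\alpha_0\le\psi=\sin(\phi-g)$ gives $a+g\le\phi$, so $C_0=\lambda_0-2\sqrt{2-2\cos(a+g)}\ge\lambda_0/3$.) The leading term of (4) is therefore nonnegative, and for $d\ge2$ it is at least $32\sigma\sqrt{T\log(T+1)}$. Thus (3) implies (4). ∎

## B A COUNTEREXAMPLE WITHOUT CONDITION (2)

The construction steers the algorithm through arms that encode past noise. The resulting data fit a wrong parameter almost exactly.

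### B.1 Setting

Take $n$ large, and then $\varepsilon>0$ sufficiently small depending on $n$. Implied constants are absolute, except in $\mathcal O_n$, where they may depend on $n$. Set $d=4$, $M=8n$, $T=8n^2$ and $\sigma=n^{-n-1}$. Let $e_1,\dots,e_4$ be the standard basis.

**Objectives.** The first $6n$ parameters alternate $e_4,e_1,e_4,e_1,\dots$. The last $2n$, called *misled*, alternate between
$$\theta'=(-3,0,4,0)/5,\qquad\theta''=(-1,2,2,0)/3.$$
Then $\lambda_0$ is a positive absolute constant. Fix constants $1-\lambda_0^2/18<\gamma_0<\gamma<1$, and let $\alpha_0=\min\{\psi,(\gamma-\gamma_0)/4\}$. Put $h=\sqrt{2\lambda_\star}=\mathcal O(\sigma\sqrt{\log n})$.

**Arms.** There are seven *plain* arms:
$$-e_1,\quad-he_2,\quad-he_3,\quad e_4,\quad\theta',\quad\theta'',\quad u=(0,0,4,3)/5.$$
For each $\zeta\in\{\pm1\}^n$ and $k\in[n+1]$, put $w_k=\frac1n+\frac12\sum_{j=1}^{k-1}\zeta_jn^{-j}\in[0,2/n]$. Define the *templates*
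$$c_0=\gamma e_1,\qquad c_k=c_0+\sigma n^k(e_2+w_ke_3)\quad(k\in[n]).$$
For every template $c$ and round $t\in[T]$, include one *copy* $c+ae_4-a^2e_1$ in the fixed arm set. The labels $a$ are distinct positive integer powers of $\varepsilon$, and later rounds receive larger labels.

All arms lie in the unit ball. Each objective has an arm with mean at least $(\gamma+\gamma_0)/2$. Assumption 3 follows, because $\|\beta-\theta_m^*\|\le\alpha_0$ implies $\|\beta/\|\beta\|-\theta_m^*\|\le2\alpha_0$.

**Initial phase.** Take $(\beta_1,\dots,\beta_4)=(-e_1,-e_2,-e_3,e_4)$. These uniquely select the first four plain arms. Thus $V_4=\operatorname{diag}(1,h^2,h^2,1)$ and $T_0=4$.

**Intended run.** After round 4, the intended choices are as follows.

- A round targeting $e_4$ plays $e_4$.
- The $k$-th round targeting $e_1$ plays that round's copy of $c_k$ if $k\le n$, and of $c_0$ otherwise.
- A round targeting a misled objective plays $-e_1$.

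**Noise.** All noise is zero, with two exceptions along the intended run.

1. When the copy of $c_k$ is played, $k\in[n]$, a fresh fair sign $\zeta_k$ is drawn. Every misled objective receives noise $\sigma\zeta_k$. Note that $c_k$ depends only on earlier signs.
2. Consider a round after the fourth that targets $e_4$. Let $a$ be the label intended for the next round, and let $N$ count the pulls of $e_4$, including this one. Let $\xi$ be $2aN$ minus the total noise previously received by an $e_1$-objective. Since $aN$ increases from one such round to the next, $0<\xi=\mathcal O_n(\varepsilon)$. All $e_1$-objectives receive $\xi$ with probability $\sigma/(\sigma+\xi)$. Otherwise they receive $-\sigma$, which we call a *failure*, and all later noise is zero.

Each noise variable is conditionally centered and bounded by $\sigma$, so it is $\sigma^2$-sub-Gaussian by Hoeffding's lemma. With probability $1-\mathcal O_n(\varepsilon)\ge1/2$, no failure occurs.

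### B.2 Proof of Proposition 1

Assume no failure occurs. We show by induction on $t$ that the intended arm is the unique greedy choice.

*Target $e_4$.* This objective is noiseless, so its estimate is exact and selects $e_4$.

*Target $e_1$.* Let $a$ be the intended label. Every arm played so far, other than $e_4$, has fourth coordinate in $[0,\varepsilon a]$. Thus $V_{t-1}e_4=Ne_4+\mathcal O_n(\varepsilon a)$. As $V_{t-1}\succeq h^2I$, the estimate is
$$e_1+2aNV_{t-1}^{-1}e_4=e_1+2ae_4+\mathcal O_n(\varepsilon a^2).$$
A copy with label $a'$ scores $\gamma+a^2-(a-a')^2+\mathcal O_n(\varepsilon a^2)$, and plain arms score at most $\mathcal O_n(\varepsilon)$. Since $|a-a'|\ge a/2$ for $a'\ne a$, the intended copy wins.

*Misled target $\theta\in\{\theta',\theta''\}$.* First compute the estimate with each copy replaced by its template and the noise unchanged. By continuity, this alters the estimate by an amount that vanishes as $\varepsilon\to0$, uniformly over the finitely many rounds and sign sequences.

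Put $z=e_3-w_{n+1}e_2$. For $k\in[n]$,
$$2c_k^\top z=-\sigma\sum_{j=k}^n\zeta_jn^{k-j}=-\sigma\zeta_k+\mathcal O(\sigma/n).$$
The parameter $\theta-2z$ therefore has residual $\mathcal O(\sigma/n)$ in these $n$ rounds, residual $\mathcal O(h)$ in rounds 2 and 3, and zero residual elsewhere. Least squares is an orthogonal projection, so
$$\|\hat\theta-(\theta-2z)\|^2_{V_{t-1}}=\mathcal O(\sigma^2\log n).$$

Next, for $1\le k<n$,
$$\sigma e_3=2\zeta_k\Big(\frac{c_{k+1}-c_0}{n}-(c_k-c_0)\Big),\qquad\sigma e_2=\frac{c_k-c_0}{n^k}-w_k\sigma e_3.$$
Each $\sigma e_i$ is thus a combination of $c_0,c_k,c_{k+1},e_4$ with bounded coefficients. By Cauchy–Schwarz, the sum of the outer products of these four vectors has minimum eigenvalue $\Omega(\sigma^2)$. The first $6n$ rounds contain $\lfloor n/2\rfloor$ disjoint quadruples of this kind, so $\lambda_{\min}(V_{t-1})=\Omega(n\sigma^2)$. Consequently,
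$$\hat\theta=\theta-2e_3+\mathcal O\big(\sqrt{(\log n)/n}\big).$$
The same holds for the actual estimate when $\varepsilon$ is small enough.

Under this estimate, $-e_1$ scores at least $1/3-o(1)$. The arms $\theta',\theta'',u$ have third coordinate at least $2/3$, so they score at most $-1/3+o(1)$. The remaining plain arms score $o(1)$, and all copies score negatively. Hence $-e_1$ wins, which completes the induction.

Finally, $u$ exceeds $-e_1$ by at least $1/25$ in every objective, and a quarter of all rounds have a misled target. Therefore
$$\mathcal{PR}(T)\ge\tfrac12\cdot\tfrac T4\cdot\tfrac1{25}=\tfrac T{200}.$$
The right side of (4) is $80n+16+o(1)=\mathcal O(\sqrt T)$. ∎
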